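# A Short Proof of the Adviceptron Loss Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adviceptron of Kunapuli, Bennett, Shabbeer, Maclin and Shavlik learns a linear classifier online from examples and polyhedral advice. We derive its loss bound from one elementary inequality that covers both of its updates. The proof needs neither dual variables nor gradient estimates, and it improves three constants. The published statement requires a correction: it evaluates the data loss at the current hypothesis instead of the combined hypothesis at which the algorithm suffers it, and in that form it is false. We give a counterexample, prove the corrected statement for all parameter values, and obtain a bound for the current hypothesis from the same argument.

## 1 Introduction

We give a short proof of the main theorem of Kunapuli et al. [5], the cumulative loss bound for the *Adviceptron*. This algorithm brings the advice constraints of knowledge-based support vector machines (KBSVMs) [3] into passive-aggressive learning [2]. Each round updates a hypothesis and then one advice vector for each expert rule. The analysis in [5] uses four lemmas and treats the two updates by different methods. It expands the closed form of the first and handles the second as a projected gradient step.

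Both updates minimize a squared distance plus squared losses, and the second ends with a projection. The minimization and the projection each leave a squared displacement to spare. We spend the first displacement on evaluating one loss at the old iterate, and the second on evaluating the other loss at the new iterate. The theorem follows by summing over the rounds.

The statement needs one correction. The data loss suffered in [5, (8) and Algorithm 1], and bounded in [5, Lemma 2], is that of a combined hypothesis $\widehat{\mathbf w}^t$. The hat disappears partway through the proof of that lemma and is also missing from the theorem. **Without the hat the theorem is false** (Section 5.1). We prove it with the hat restored and no other term weakened. We use the updates as [5] defines them by optimization problems; Section 3.2 explains how the proof also covers the printed closed form of the advice update.

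Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A prime denotes transposition, and $\mathbf p_+$ is the componentwise positive part of $\mathbf p$.

## 2 Knowledge-Based SVMs

The learner receives examples $(\mathbf x^t,y_t)\in\mathbb R^n\times\{\pm1\}$, $t=1,\dots,T$, and has $m$ advice sets $(D_i,\mathbf d^i,z_i)$. Here $D_i\in\mathbb R^{k_i\times n}$, $\mathbf d^i\in\mathbb R^{k_i}$ and $z_i\in\{\pm1\}$. The $i$-th set recommends the label $z_i$ on the polyhedron $D_i\mathbf x\le\mathbf d^i$.

A vector $\mathbf u\ge0$ with $D_i'\mathbf u+z_i\mathbf w=0$ and $1+\mathbf d^{i\prime}\mathbf u\le0$ certifies that the hypothesis $\mathbf w$ follows this recommendation with margin one. Violations of the data and advice constraints are measured by

$$
L_\xi^t(\mathbf w)=(1-y_t\mathbf w'\mathbf x^t)_+,\qquad
L_\eta^i(\mathbf w,\mathbf u)=\|D_i'\mathbf u+z_i\mathbf w\|^2,\qquad
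L_\zeta^i(\mathbf u)=(1+\mathbf d^{i\prime}\mathbf u)_+ .
$$

## 3 Passive-Aggressive Updates with Advice

Fix $\lambda,\mu>0$ and put $\nu=1/(1+m\mu)$. The Adviceptron starts at $\mathbf w^1=0$, $\mathbf u^{i,1}=0$ and performs two updates per round. We state them with the slack variables of [5, (6) and (10)] eliminated.

### 3.1 Updating the Hypothesis

**Update Rule 1.** *The new hypothesis is*

$$
\mathbf w^{t+1}=\arg\min_{\mathbf w}\ \|\mathbf w-\mathbf w^t\|^2+\lambda L_\xi^t(\mathbf w)^2+\mu\sum_{i=1}^mL_\eta^i(\mathbf w,\mathbf u^{i,t}). \tag{1}
$$

Write $\mathbf r^{i,t}=-z_iD_i'\mathbf u^{i,t}$, so that $L_\eta^i(\mathbf w,\mathbf u^{i,t})=\|\mathbf w-\mathbf r^{i,t}\|^2$. The *combined hypothesis* is the convex combination

$$
\widehat{\mathbf w}^t=\nu\,\mathbf w^t+\nu\mu\sum_{i=1}^m\mathbf r^{i,t}. \tag{2}
$$

Completing the square in (1) and multiplying by $\nu$ gives

$$
\mathbf w^{t+1}=\arg\min_{\mathbf w}\ \|\mathbf w-\widehat{\mathbf w}^t\|^2+\nu\lambda L_\xi^t(\mathbf w)^2. \tag{3}
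$$

### 3.2 Updating the Advice Vectors

**Update Rule 2.** *For each $i$, the new advice vector is $\mathbf u^{i,t+1}=\tilde{\mathbf u}_+$, where*

$$
\tilde{\mathbf u}=\arg\min_{\mathbf u\in\mathbb R^{k_i}}\ \|\mathbf u-\mathbf u^{i,t}\|^2+\mu L_\zeta^i(\mathbf u)^2+\mu L_\eta^i(\mathbf w^{t+1},\mathbf u). \tag{4}
$$

The hypothesis held fixed is $\mathbf w^{t+1}$, as the text and Algorithm 1 of [5] specify, although displays (10) and (13) there print $\mathbf w^t$.

The linear system given for $\tilde{\mathbf u}$ in [5, (13)] amounts to

$$
\tilde{\mathbf u}=\mathbf u^{i,t}-\mu D_i(D_i'\tilde{\mathbf u}+z_i\mathbf w^{t+1})-\gamma_i\mathbf d^i,\qquad \gamma_i=\mu(1+\mathbf d^{i\prime}\tilde{\mathbf u}).
$$

This is the optimality condition for (4) when $\gamma_i\ge0$, and [5] takes $\gamma_i$ to be positive whenever there is an update. If the system is used regardless of sign, it solves (4) with $|1+\mathbf d^{i\prime}\mathbf u|$ as $L_\zeta^i(\mathbf u)$. Our theorem and proof hold verbatim for either definition of $L_\zeta^i$, provided the update and the bound use the same one. Section 5.2 shows that this proviso cannot be dropped.

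## 4 Analysis

The following lemma describes a proximal step followed by a projection. Its proof and that of the theorem are in the appendix.

**Lemma 1.** *Let $f,g:\mathbb R^k\to[0,\infty)$ be convex, with Lipschitz constants $K$ and $M$. Let $c>0$ and $\mathbf q\in\mathbb R^k$, and let $\tilde{\mathbf p}$ minimize*

$$
\Phi(\mathbf v)=\|\mathbf v-\mathbf q\|^2+cf(\mathbf v)^2+cg(\mathbf v)^2
$$

*over $\mathbb R^k$. If $\mathbf p$ is the projection of $\tilde{\mathbf p}$ onto a nonempty closed convex set $C$, then for every $\mathbf v\in C$,*

$$
\frac{c\,f(\mathbf q)^2}{1+cK^2}+\frac{c\,g(\mathbf p)^2}{1+cM^2}+\|\mathbf v-\mathbf p\|^2\ \le\ \Phi(\mathbf v).
$$

For comparators $\mathbf w^*$ and $\mathbf u^{i,*}$, the three $R$-terms on the right of [5, (18)] add up to

$$
B_t=\lambda L_\xi^t(\mathbf w^*)^2+\mu\sum_{i=1}^m\Big(L_\zeta^i(\mathbf u^{i,*})^2+L_\eta^i(\mathbf w^*,\mathbf u^{i,t})+L_\eta^i(\mathbf w^{t+1},\mathbf u^{i,*})\Big).
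$$

**Theorem 1.** *Suppose that $\|\mathbf x^t\|\le X$, $\|D_i\|\le\Delta$ and $\|\mathbf d^i\|\le\delta$ for all $t$ and $i$. For every $\mathbf w^*\in\mathbb R^n$ and all $\mathbf u^{i,*}\in\mathbb R_+^{k_i}$,*

$$
\begin{aligned}
\sum_{t=1}^T\Bigg[\frac{\lambda L_\xi^t(\widehat{\mathbf w}^t)^2}{1+\nu\lambda X^2}
&+\sum_{i=1}^m\left(\frac{\mu L_\eta^i(\mathbf w^t,\mathbf u^{i,t})}{1+\mu\Delta^2}+\frac{\mu L_\zeta^i(\mathbf u^{i,t})^2}{1+\mu\delta^2}\right)\Bigg]\\
&\le\ \sum_{t=1}^TB_t+\|\mathbf w^*\|^2+\sum_{i=1}^m\|\mathbf u^{i,*}\|^2 .
\end{aligned}\tag{5}
$$

*The inequality also holds with its first fraction replaced by $\lambda L_\xi^t(\mathbf w^t)^2/(1+\lambda X^2)$.*

Since $1/(1+a)\ge1-a$ for $a\ge0$, and $\nu\le1$, inequality (5) implies

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\Bigg[\frac{\lambda L_\xi^t(\widehat{\mathbf w}^t)^2}{1+\nu\lambda X^2}
&+\mu\sum_{i=1}^m\Big((1-\mu\Delta^2)L_\eta^i(\mathbf w^t,\mathbf u^{i,t})+(1-\mu\delta^2)L_\zeta^i(\mathbf u^{i,t})^2\Big)\Bigg]\\
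&\le\ \frac1T\sum_{t=1}^TB_t+\frac{\|\mathbf w^*\|^2}{\nu T}+\frac1T\sum_{i=1}^m\|\mathbf u^{i,*}\|^2 .
\end{aligned}\tag{6}
$$

This is Theorem 1 of [5] with the hat restored in the data loss. The advice coefficients in (6) can be negative for large $\mu$, whereas those in (5) are always positive.

## 5 Counterexamples

The examples below explain the form of the statement and of the proof; the proof does not depend on them. All have $m=n=k_1=1$ and $z_1=1$, and we omit the index $i$.

### 5.1 The Statement as Printed

Take $\lambda=\mu=1$, $D=d=0$, $x^t=1$ and alternating labels. Then $\nu=1/2$, and we may take $X=1$ and $\Delta=\delta=0$. Under either definition of $L_\zeta$, the updates give $u^t=0$ and $w^{t+1}=(w^t+y_t)/3$. Hence $a_t=-y_tw^t$ satisfies $a_{t+1}=(1-a_t)/3$ and tends to $1/4$.

Choose $w^*=u^*=0$. With $w^t$ in place of $\widehat w^t$, the two sides of (6) tend to

$$
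\frac23\cdot\frac{25}{16}+\frac1{16}+1\qquad\text{and}\qquad 1+\frac1{16}+1 .
$$

The left limit is larger by $1/24$, so the printed theorem fails for all large $T$.

The zero advice only simplifies the arithmetic. For any fixed $T$ at which the inequality fails, continuity preserves the failure for $D=d=-\varepsilon$ and $\Delta=\delta=\varepsilon$ with small $\varepsilon>0$. These values encode the rule $x\ge1\Rightarrow y=+1$.

### 5.2 Ignoring the Sign of $\gamma$

Suppose that the linear system of Section 3.2 is always used, while the bound retains the hinge $L_\zeta$. Take $\mu=1$, $\lambda=32$, $D=-1/2$, $d=-1$, $x^t=1/4$ and $y_t=1$, with $(X,\Delta,\delta)=(1/4,1/2,1)$. The updates are

$$
w^{t+1}=2+\frac{w^t}4+\frac{u^t}8,\qquad u^{t+1}=\frac{4u^t+2w^{t+1}+4}{9}.
$$

Thus $(w^t,u^t)$ increases to the unique fixed point $(3,2)$, and $\widehat w^t$ increases to $2$. For $(w^*,u^*)=(3,6)$, the left side of (6) tends to $4+3=7$ and the right side to $2+4=6$.

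### 5.3 Charging Both Advice Losses at the Old Iterate

For an advice step from $u$ to $u^+$ with the hypothesis held at $w$, Lemma 3 of [5] asserts

$$
\begin{aligned}
|u^*-u^+|^2-|u^*-u|^2\le{}&\mu L_\eta(w,u^*)+\mu L_\zeta(u^*)^2\\
&-\mu(1-\mu\Delta^2)L_\eta(w,u)-\mu(1-\mu\delta^2)L_\zeta(u)^2 .
\end{aligned}
$$

Take $\mu=1/4$, $D=d=-1$, $\Delta=\delta=1$, $w=1$ and $u=0$. Then $u^+=1/3$. For $u^*=1/3$ the assertion reads $-8/72\le-11/72$, which is false. The underlying gradient estimate omits the cross term between the two losses. Our Lemma 1 has no such term to control, because each loss is paired with its own displacement.

## 6 Conclusions and Related Work

One inequality accounts for both Adviceptron updates and gives the corrected bound with better constants. As in [5], the comparison term $B_t$ involves the learner's iterates, so the result does not by itself assert sublinear regret against a fixed pair $(\mathbf w^*,\mathbf u^*)$.

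The only earlier argument for this bound that we know is that of [5]. Our comparison is with its four lemmas and appendix; the supplementary derivation cited in its first footnote was not available to us.

The ingredients used here are standard. Telescoping squared distances is the method of Crammer et al. [2], and (3) is their PA-II step started at $\widehat{\mathbf w}^t$. Kulis and Bartlett [4] analyze general online updates defined by minimization. The first inequality in (7) below is the classical three-point inequality; see Bertsekas [1, Proposition 2.1(b)].

The closest precedent for Lemma 1 is due to Patrascu and Necoara [6, (7)–(9)]. They chain the same two inequalities as in (7) and use the projection displacement to bound infeasibility. Zhang [7] also retains a projection displacement, in a regret bound for gradient descent. What we add is the assignment of one advice loss to each displacement, followed by a shift of the time index.

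## Appendix

### Proof of Lemma 1

For $\mathbf v\in C$ we have

$$
\Phi(\mathbf v)\ge\Phi(\tilde{\mathbf p})+\|\mathbf v-\tilde{\mathbf p}\|^2,\qquad
\|\mathbf v-\tilde{\mathbf p}\|^2\ge\|\tilde{\mathbf p}-\mathbf p\|^2+\|\mathbf v-\mathbf p\|^2. \tag{7}
$$

The first inequality holds because $\Phi(\cdot)-\|\cdot-\tilde{\mathbf p}\|^2$ is convex and, like $\Phi$, has nonnegative directional derivatives at $\tilde{\mathbf p}$. The second expands the projection condition $(\mathbf v-\mathbf p)'(\mathbf p-\tilde{\mathbf p})\ge0$. Together they give

$$
\Phi(\mathbf v)\ge\Big[cf(\tilde{\mathbf p})^2+\|\tilde{\mathbf p}-\mathbf q\|^2\Big]+\Big[cg(\tilde{\mathbf p})^2+\|\tilde{\mathbf p}-\mathbf p\|^2\Big]+\|\mathbf v-\mathbf p\|^2 .
$$

By the Lipschitz property and Cauchy–Schwarz,

$$
f(\mathbf q)^2\le\big(f(\tilde{\mathbf p})+K\|\tilde{\mathbf p}-\mathbf q\|\big)^2\le\Big(\frac1c+K^2\Big)\Big[cf(\tilde{\mathbf p})^2+\|\tilde{\mathbf p}-\mathbf q\|^2\Big].
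$$

So the first bracket is at least $cf(\mathbf q)^2/(1+cK^2)$. In the same way, the second is at least $cg(\mathbf p)^2/(1+cM^2)$. □

### Proof of Theorem 1

The functions $L_\xi^t$, $L_\zeta^i$ and $\mathbf u\mapsto\|D_i'\mathbf u+z_i\mathbf w^{t+1}\|$ are nonnegative and convex, with Lipschitz constants $X$, $\delta$ and $\Delta$.

Apply Lemma 1 to (3) with $c=\nu\lambda$, $f=L_\xi^t$, $g=0$ and $C=\mathbb R^n$. Divide by $\nu$, and then use convexity of the squared norm on (2):

$$
\begin{aligned}
\frac{\lambda L_\xi^t(\widehat{\mathbf w}^t)^2}{1+\nu\lambda X^2}+\|\mathbf w^*-\mathbf w^{t+1}\|^2
&\le\lambda L_\xi^t(\mathbf w^*)^2+\frac1\nu\|\mathbf w^*-\widehat{\mathbf w}^t\|^2\\
&\le\lambda L_\xi^t(\mathbf w^*)^2+\mu\sum_{i=1}^mL_\eta^i(\mathbf w^*,\mathbf u^{i,t})+\|\mathbf w^*-\mathbf w^t\|^2 .
\end{aligned}\tag{8}
$$

On the left we have lowered the coefficient of the squared distance from $1/\nu$ to $1$.

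Apply Lemma 1 to (4) with $c=\mu$, $f=L_\zeta^i$, $g(\mathbf u)=\|D_i'\mathbf u+z_i\mathbf w^{t+1}\|$ and $C=\mathbb R_+^{k_i}$:

$$
\begin{aligned}
\frac{\mu L_\zeta^i(\mathbf u^{i,t})^2}{1+\mu\delta^2}&+\frac{\mu L_\eta^i(\mathbf w^{t+1},\mathbf u^{i,t+1})}{1+\mu\Delta^2}+\|\mathbf u^{i,*}-\mathbf u^{i,t+1}\|^2\\
&\le\mu L_\zeta^i(\mathbf u^{i,*})^2+\mu L_\eta^i(\mathbf w^{t+1},\mathbf u^{i,*})+\|\mathbf u^{i,*}-\mathbf u^{i,t}\|^2 .
\end{aligned}\tag{9}
$$

Sum (8) over $t$ and (9) over $t$ and $i$. The squared distances telescope, and the losses on the right add up to $\sum_tB_t$. Finally, $L_\eta^i(\mathbf w^1,\mathbf u^{i,1})=L_\eta^i(0,0)=0$, so

$$
\sum_{t=1}^TL_\eta^i(\mathbf w^t,\mathbf u^{i,t})\le\sum_{t=1}^TL_\eta^i(\mathbf w^{t+1},\mathbf u^{i,t+1}).
$$

This proves (5).

For the last assertion, apply Lemma 1 to (1) instead of (3). Take $c=\lambda$, $f=L_\xi^t$, $C=\mathbb R^n$ and $g(\mathbf w)=\big(\frac\mu\lambda\sum_i\|\mathbf w-\mathbf r^{i,t}\|^2\big)^{1/2}$, which is convex and Lipschitz as the norm of an affine map. Discarding the $g(\mathbf p)$ term gives the inequality between the two ends of (8), with first fraction $\lambda L_\xi^t(\mathbf w^t)^2/(1+\lambda X^2)$. The summation is unchanged. □
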